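# The largest uniform degree of stability in multivariable strictly negative imaginary state feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbation method of strictly negative imaginary (SNI) state feedback gives a SISO closed loop that remains SNI when its poles are shifted to the right by any amount less than a design parameter. We call such a margin a uniform degree of stability. Dannatt and Petersen found an achievable range of the parameter for SISO plants with distinct zeros, at most one of them unstable. We determine the exact supremum of the uniform degree of stability over all finite-order linear state feedback controllers. The result covers every MIMO plant in which no disturbance direction lies in the stable output-nulling subspace. The supremum is the threshold of a stabilizability condition and a system of linear matrix inequalities. With $n$ states and $m$ disturbances, each smaller value is attained with controller order at most $n-m$, and by a static gain if $m=1$. If the high-frequency control gain is nonsingular and the high-frequency disturbance gain is symmetric positive definite, the test reduces to one matrix equation in the zero dynamics, for any pattern of zeros.

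## I. Introduction

A flexible structure with collocated force actuators and position sensors has a negative imaginary (NI) transfer function. Its unmodelled modes can therefore be treated as an NI uncertainty. A controller that makes the nominal closed loop SNI is robust to these modes under a DC gain condition [2]. Vibration control also calls for fast decay, which raises the question of how large a degree of stability such a design permits.

An early approach to NI state feedback used linear matrix inequalities (LMIs) [3]. Mabrok et al. [4] used a Schur decomposition and two Lyapunov equations instead, and removed a closed-loop pole at the origin by designing for $A+\epsilon I$ in place of the plant matrix $A$. The papers [5], [6] showed that, for SISO plants, this perturbation method gives an SNI closed loop with degree of stability $\epsilon$. It requires a matrix $T-S$, which depends on $\epsilon$, to be positive definite. Relative degree two plants were later treated by augmentation [7], and feedback equivalence to an NI system was characterized in [8].

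Dannatt and Petersen [1] asked how large $\epsilon$ can be. They considered controllable SISO plants of relative degree one with distinct zeros, at most one of them unstable. They showed that a design which is feasible at $\epsilon=0$ stays feasible for $\epsilon<\gamma$, where $\gamma$ is the distance from the stable zeros to the imaginary axis. For minimum phase plants they also gave a conditional extension up to the next zero. They left open the removal of their assumptions and the MIMO case.

The MIMO case has an extra difficulty: shifting the poles of a nonsymmetric NI system to the left can destroy the NI property [5]. We therefore take as our specification the property that the method delivers for SISO plants, namely that the closed loop is SNI under every shift between $0$ and $\epsilon$. Let $\epsilon^*$ be the supremum of the achievable $\epsilon$. Our results are as follows.

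- Theorem 1 determines $\epsilon^*$ and constructs controllers, under a single rank condition (Assumption 1). It requires neither controllability nor relative degree one, and allows any number of control inputs.
- Theorem 2 expresses $\epsilon^*$ through the zeros, under the MIMO form of the two standing assumptions of [1] (Assumption 2). Any number of zeros may be repeated, complex or unstable. For SISO plants, the test $T-S>0$ is necessary as well as sufficient, apart from finitely many values of $\epsilon$. The corollaries extend the range $\epsilon<\gamma$ to MIMO plants with static gains, and show that $\epsilon^*$ can exceed $\gamma$.
- Theorem 3 shows that, under Assumption 1, $\epsilon^*$ is also the limit up to which a controller can preserve the damping of weakly coupled unmodelled modes.

We do not determine the optimum for the weaker specification that asks only for the unshifted SNI property and fast nominal poles. For that problem $\epsilon^*$ is a lower bound.

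The proofs use Willems' theory of reciprocal passive realizations [10] and geometric control theory [11]. The two positive matrices in Theorem 2 correspond to the two Pick matrices of Stieltjes interpolation [12]. Theorem 3 is in the spirit of the stability theorem of [2] and its converses in [13].

## II. Preliminary Definitions

Matrices are real unless stated otherwise, and definite or semidefinite matrices are understood to be symmetric or Hermitian. The imaginary part of a matrix is taken entrywise.

**Definition 1.** Let $G(s)$ be a square, proper, real rational matrix with no poles in $\operatorname{Re}s\ge0$. It is NI if $j(G(j\omega)-G(j\omega)^*)\ge0$ for all $\omega\ge0$. It is SNI if this matrix is positive definite for all $\omega>0$.

**Definition 2.** Let $\epsilon>0$. A system $(F,B,C)$ with transfer function $G(s)=C(sI-F)^{-1}B$ is *$\epsilon$-SNI* if $F+\epsilon I$ is Hurwitz and $G(s-t)$ is SNI for every $t\in[0,\epsilon]$. We then say that it has *uniform degree of stability* $\epsilon$. The *$\epsilon$-NI* property is defined in the same way with NI in place of SNI.

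**Lemma 1** ([2], [10]). Let $(F,B,C)$ be a minimal realization of $G$, with $F$ Hurwitz.

1. $G$ is NI if and only if there is $Y>0$ with $FY+YF^T\le0$ and $B=-FYC^T$.
2. If $G=G^T$, there is a symmetric $\Sigma_0$ with $F\Sigma_0=\Sigma_0F^T$ and $B=\Sigma_0C^T$.

## III. Strictly Negative Imaginary State Feedback

### A. Problem Formulation

The plant is
$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x, \tag{1}$$
with $x\in\mathbb R^n$, $w,z\in\mathbb R^m$ and $u\in\mathbb R^p$. A *controller* is a system
$$\dot x_c=A_cx_c+B_cx,\qquad u=C_cx_c+D_cx. \tag{2}$$
Its order is $\dim x_c$, and it is static if the order is zero. The closed loop from $w$ to $z$ has state matrix $A_{cl}$ and transfer function $G_{cl}$. With the convention $\sup\emptyset=0$, define
$$\epsilon^*=\sup\{\epsilon>0:\ \text{some controller makes the closed loop }\epsilon\text{-SNI}\}.$$
By Definition 2, every $\epsilon\in(0,\epsilon^*)$ is achievable.

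For $\epsilon\ge0$, let $\mathcal V_\epsilon$ be the largest subspace of $\ker C_1$ that is invariant under $A+\epsilon I+B_2K_0$, with Hurwitz restriction, for some $K_0$. This subspace exists and has the following property [11, Ch. 4]:

**(V)** If $(A+\epsilon I)V+B_2U=VF$ with $F$ Hurwitz and $C_1V=0$, then $\operatorname{im}V\subset\mathcal V_\epsilon$.

**Assumption 1.** $B_1v\notin\mathcal V_0$ for all $v\ne0$.

This holds if $C_1B_1$ is nonsingular. It also holds in the mechanical case where $C_1B_2=0$ and $C_1AB_1$ is nonsingular, since then $\mathcal V_0\subset\ker C_1A$. The results on zeros use a stronger assumption.

**Assumption 2.** $p=m$, the matrix $C_1B_2$ is nonsingular, and $D=C_1B_1$ is symmetric positive definite.

For $m=1$ these are the two standing assumptions of [1]. Lemma 2 below shows that $\epsilon^*=0$ whenever $C_1B_1$ is not symmetric.

### B. Preliminary Results

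Fix $\epsilon$ and a matrix $K_0$ as above. Choose coordinates $x=(\bar x,x_v)$, with $\bar x\in\mathbb R^{\bar n}$, in which $\mathcal V_\epsilon=\{\bar x=0\}$. Then
$$A+\epsilon I+B_2K_0=\begin{bmatrix}\bar A&0\\ *&A_v\end{bmatrix},\quad B_i=\begin{bmatrix}\bar B_i\\ *\end{bmatrix},\quad C_1=\begin{bmatrix}\bar C&0\end{bmatrix}, \tag{3}$$
where $A_v$ is Hurwitz. Since $\mathcal V_\epsilon\subset\mathcal V_0$, Assumption 1 implies that $\bar B_1$ has full column rank.

Under Assumption 2 this reduction is explicit. Let $\eta=W_0x$, where $W_0$ has full row rank and $\ker W_0=\operatorname{im}B_2$. In the coordinates $(\eta,z)$,
$$\dot\eta=A_0\eta+L_0z+E_0w,\qquad \dot z=C_1Ax+C_1B_2u+Dw. \tag{4}$$
The eigenvalues of $A_0$ are the invariant zeros from $u$ to $z$, which we call the *zeros*.

Call $\epsilon>0$ *regular* if no zero has real part $-\epsilon$. For regular $\epsilon$, choose the basis for $\eta$ so that $A_0+\epsilon I=\operatorname{diag}(\Lambda,A_v)$, where $\Lambda$ is $k\times k$ and anti-stable and $A_v$ is Hurwitz. Thus $k$ counts the zeros in $\operatorname{Re}s>-\epsilon$. Let $L$ and $E$ be the first $k$ rows of $L_0$ and $E_0$. With $K_0=-(C_1B_2)^{-1}C_1(A+\epsilon I)$, the matrices in (3) are
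$$\bar A=\begin{bmatrix}\Lambda&L\\0&0\end{bmatrix},\quad \bar B_1=\begin{bmatrix}E\\D\end{bmatrix},\quad \bar B_2=\begin{bmatrix}0\\C_1B_2\end{bmatrix},\quad \bar C=\begin{bmatrix}0&I\end{bmatrix}. \tag{5}$$

### C. The Perturbation Method

We recall the known design for comparison only. Let $m=1$, let Assumption 2 hold, and put
$$b=B_2(C_1B_2)^{-1},\quad A_r=(I-bC_1)(A+\epsilon I),\quad Z=B_1b^T+bB_1^T-2bDb^T.$$
Let $\tilde A_{22}$ be the lower, anti-stable block of a real Schur form of $A_r$, and let $\tilde Z_{22}$ be the corresponding block of $Z$. The matrix $T-S$ of [1], [6] solves
$$\tilde A_{22}(T-S)+(T-S)\tilde A_{22}^T+\tilde Z_{22}=0. \tag{6}$$
If $T-S>0$, or if the block is empty, an explicit static gain makes the closed loop SNI with poles in $\operatorname{Re}s\le-\epsilon$ [1], [6].

This gain depends on $A$ and $\epsilon$ only through $A+\epsilon I$. Applying the result to $A+tI$ with parameter $\epsilon-t$ shows that the closed loop is $t$-SNI for all $t\in(0,\epsilon)$. Hence $\epsilon^*$ bounds the range studied in [1].

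## IV. The Achievable Degree of Stability

### A. Preliminary Results

**Lemma 2.** If the closed loop is $\epsilon$-NI, then $G_{cl}$ and $C_1B_1$ are symmetric.

*Proof.* Taking $\omega=0$ shows that $j(G_{cl}(-t)-G_{cl}(-t)^T)\ge0$ for $t\in[0,\epsilon]$. This matrix has zero trace, so it vanishes. The rational function $G_{cl}-G_{cl}^T$ is thus zero on an interval, and hence everywhere. Finally, $C_1B_1=\lim_{s\to\infty}sG_{cl}(s)$. ∎

We will use a classical dispersion formula. If $H$ is real rational, stable and strictly proper, then for $\operatorname{Re}s>0$,
$$H(s)=\int_0^\infty\frac{\rho(\omega)}{s^2+\omega^2}\,d\omega,\qquad \rho(\omega)=-\frac{2\omega}{\pi}\operatorname{Im}H(j\omega). \tag{7}$$
It follows by subtracting the Cauchy integrals $\frac1{2\pi}\int_{\mathbb R}H(\pm j\omega)(s-j\omega)^{-1}d\omega$, which equal $H(s)$ and $0$. The density $\rho$ is bounded. For symmetric $H$, it is positive semidefinite if $H$ is NI, and positive definite for $\omega>0$ if $H$ is SNI.

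The next lemma is a state space form of a known property of symmetric NI systems [9].

**Lemma 3.** Suppose that $F+F^T\le0$, that $FC^T$ has full column rank, and that $H(s)=-C(sI-F)^{-1}FC^T$ is symmetric. Then $H(s+\sigma)$ is SNI for every $\sigma>0$.

*Proof.* The eigenvalues of $F$ lie in $\operatorname{Re}s\le0$. Let $s=\sigma+j\omega$ with $\omega>0$, and put $W=F^2-2\sigma F+|s|^2I$. Then $\operatorname{Im}(sI-F)^{-1}=-\omega W^{-1}$. For real $v\ne0$, put $y=W^{-1}C^Tv$, so that $Fy=W^{-1}FC^Tv\ne0$. We obtain
$$\begin{aligned}v^T\operatorname{Im}H(s)\,v&=\omega\,(Wy)^TFy\\&=\omega\left[(Fy)^TF(Fy)-2\sigma|Fy|^2+|s|^2y^TFy\right]<0.\end{aligned}$$
By symmetry, $j(H(s)-H(s)^*)=-2\operatorname{Im}H(s)$, which is therefore positive definite. ∎

**Lemma 4.** Let $(F,B,C)$ be a minimal realization of a symmetric NI system, with $F$ Hurwitz. Then there are $Z_1,Z_2\ge0$ such that $FZ_1+Z_2F^T$ is symmetric and
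$$FZ_1+Z_2F^T\le0,\qquad FZ_1C^T=-B,\qquad Z_2C^T=0. \tag{8}$$

*Proof.* Take $Y$ and $\Sigma_0$ from Lemma 1 and put $\Sigma=-F^{-1}\Sigma_0$. Then $\Sigma$ is symmetric, $F\Sigma=\Sigma F^T$, and $\Sigma C^T=-F^{-1}B=YC^T$. Define
$$Z_1=\tfrac14(Y+\Sigma)Y^{-1}(Y+\Sigma),\qquad Z_2=\tfrac14(Y-\Sigma)Y^{-1}(Y-\Sigma).$$
Then $Z_2C^T=0$ and $Z_1-Z_2=\Sigma$, so $FZ_1C^T=-B$.

The matrix $M=FZ_1+Z_2F^T$ satisfies $M-M^T=F\Sigma-\Sigma F^T=0$. Since $Z_1+Z_2=\frac12(Y+\Sigma Y^{-1}\Sigma)$, we also have
$$M+M^T=\tfrac12(FY+YF^T)+\tfrac12\Sigma Y^{-1}(FY+YF^T)Y^{-1}\Sigma\le0.\qquad∎$$

The last lemma turns a model of the desired closed loop into a controller.

**Lemma 5.** Let Assumption 1 hold and let $(A+\epsilon I,B_2)$ be stabilizable. Suppose that
$$\Pi F=\bar A\Pi+\bar B_2U,\qquad \Pi B=\bar B_1. \tag{9}$$
Then there is a controller of order $\dim\ker\Pi$ for which $G_{cl}(s-\epsilon)=\bar C\Pi(sI-F)^{-1}B$. Each eigenvalue of $A_{cl}+\epsilon I$ is an eigenvalue of $F$ or has negative real part.

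*Proof.* We first reduce to the case where $\Pi$ is onto. By (9), $\operatorname{im}\Pi$ is invariant under $\bar A+\bar B_2K$ for some $K$. The pair $(\bar A,\bar B_2)$ is stabilizable, and hence so is the pair induced on the quotient by $\operatorname{im}\Pi$. Let the columns of $V$ be a basis of a complement of $\operatorname{im}\Pi$. Stabilizing the quotient pair gives $U'$, $F_{12}$ and a Hurwitz $F_{22}$ with
$$\bar AV+\bar B_2U'=\Pi F_{12}+VF_{22}.$$
Replace $F,B,\Pi,U$ by
$$\begin{bmatrix}F&F_{12}\\0&F_{22}\end{bmatrix},\quad\begin{bmatrix}B\\0\end{bmatrix},\quad\begin{bmatrix}\Pi&V\end{bmatrix},\quad\begin{bmatrix}U&U'\end{bmatrix}.$$
This preserves (9), the transfer function and $\dim\ker\Pi$, and it adds only stable eigenvalues.

Now let $\Pi$ be onto. Since $\Pi B$ has full column rank, $\operatorname{im}B\cap\ker\Pi=\{0\}$. Hence there is a matrix $\Theta$ with $\dim\ker\Pi$ rows such that $\Theta B=0$ and the equations $\bar x=\Pi\xi$, $x_c=\Theta\xi$ define a change of coordinates. Take the controller
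$$\dot x_c=\Theta(F-\epsilon I)\xi,\qquad u=K_0x+U\xi.$$
By (3) and (9), $\dot\xi=(F-\epsilon I)\xi+Bw$ and $z=\bar C\Pi\xi$. The remaining state $x_v$ does not affect $\xi$ and has state matrix $A_v-\epsilon I$. ∎

### B. Main Results

*Case 1: general plants.* We say that **condition $\mathcal C(\epsilon)$** holds if $(A+\epsilon I,B_2)$ is stabilizable and there are $Y_1,Y_2\ge0$ and $K_1,K_2$ such that the matrices $\Phi_i=(\bar A+\bar B_2K_i)Y_i$ satisfy
$$\Phi_1+\Phi_2^T=\Phi_1^T+\Phi_2\le0,\qquad \Phi_1\bar C^T=-\bar B_1,\qquad Y_2\bar C^T=0. \tag{10}$$
These constraints are linear in $Y_i$ and $M_i=K_iY_i$. A pair $(Y_i,M_i)$ arises from some $Y_i\ge0$ and $K_i$ exactly when $\begin{bmatrix}Y_i&M_i^T\\M_i&W_i\end{bmatrix}\ge0$ for some $W_i$. Thus (10) is an LMI problem.

**Theorem 1.** Let Assumption 1 hold and let $\epsilon>0$.

(a) If a controller of any order makes the closed loop $\epsilon$-NI, then $\mathcal C(\epsilon)$ holds.

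(b) If $\mathcal C(\epsilon)$ holds, there is a controller that places all closed-loop poles in $\operatorname{Re}s\le-\epsilon$ and makes the closed loop $t$-SNI for every $t\in(0,\epsilon)$. Its order is $\dim(\operatorname{im}Y_1\cap\operatorname{im}Y_2)\le\bar n-m$. If $m=1$, there is also a static controller with these properties.

Consequently, $\mathcal C(\epsilon)$ holds for $0<\epsilon<\epsilon^*$ and fails for $\epsilon>\epsilon^*$.

*Case 2: plants of relative degree one.* Here only the zeros to the right of $-\epsilon$ enter the test. Conditions on empty matrices are regarded as satisfied.

**Theorem 2.** Let Assumption 2 hold and let $\epsilon$ be regular. The following are equivalent.

(i) $\epsilon<\epsilon^*$.

(ii) There are $P>0$ and $Q>0$ such that
$$P+\Lambda^2Q=-LE^T. \tag{11}$$

If $m=1$, they are also equivalent to the following.

(iii) The solution $X$ of
$$\Lambda X+X\Lambda^T=-\Lambda EL^T-LE^T\Lambda^T \tag{12}$$
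is positive definite.

When (i) holds, a controller of order at most $k$ makes the closed loop $\epsilon$-SNI. A static controller does so if $m=1$ or $k\le1$.

**Remark 1.** Condition (iii) is the test $T-S>0$. In the coordinates (4),
$$A_r=\begin{bmatrix}A_0+\epsilon I&L_0\\0&0\end{bmatrix},\qquad Z=\begin{bmatrix}0&E_0\\E_0^T&0\end{bmatrix}.$$
The rows of $N=[\,I\ \ 0\ \ \Lambda^{-1}L\,]$ span the anti-stable left invariant subspace of $A_r$. We have $NA_r=\Lambda N$ and $NZN^T=EL^T\Lambda^{-T}+\Lambda^{-1}LE^T$. Comparing (6) with (12) shows that $T-S$ is congruent to $\Lambda^{-1}X\Lambda^{-T}$. So the SISO design of [6] is feasible at a regular $\epsilon$ exactly when $\epsilon<\epsilon^*$.

The third theorem gives $\epsilon^*$ a physical meaning. For $t\ge0$, connect the closed loop to the structure
$$\ddot q+2t\dot q+(t^2I+\Omega)q=\Psi z,\qquad w=\Psi^Tq, \tag{13}$$
where $\Omega>0$ and $\Psi$ are arbitrary and $q$ has any finite dimension. All modes of (13) have decay rate $t$. Its transfer function is $\Delta(s)=\Psi^T((s+t)^2I+\Omega)^{-1}\Psi$.

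Say that the closed loop *preserves damping up to $\epsilon$* if $A_{cl}+\epsilon I$ is Hurwitz and there is $\delta>0$ with the following property. For every $t\in[0,\epsilon]$ and every structure (13) with $\|\Delta(-t)\|<\delta$, the interconnection has no eigenvalue in $\operatorname{Re}s>-t$.

**Theorem 3.** A closed loop preserves damping up to $\epsilon>0$ if and only if it is $\epsilon$-NI. Hence, under Assumption 1, some controller (2) preserves damping up to $\epsilon$ if $\epsilon<\epsilon^*$, and none does if $\epsilon>\epsilon^*$.

*Proof of Theorem 1.* (a) An uncontrollable mode of $(A,B_2)$ is an eigenvalue of $A_{cl}$, so $(A+\epsilon I,B_2)$ is stabilizable.

Restrict the shifted closed loop, with state matrix $A_{cl}+\epsilon I$, to the subspace reachable from $w$. Denote the restricted state and input matrices by $F_r$ and $B_r$. Let $\Pi_r$ and $U_r$ map the restricted state to $x$ and $u$. Then
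$$\Pi_rF_r=(A+\epsilon I)\Pi_r+B_2U_r,\qquad \Pi_rB_r=B_1.$$
The unobservable subspace $\mathcal N$ of $(C_1\Pi_r,F_r)$ is invariant under the Hurwitz matrix $F_r$. By (V), $\Pi_r\mathcal N\subset\mathcal V_\epsilon$. Hence the $\bar x$-component of $\Pi_r$ has the form $\Pi\pi$, where $\pi$ is the quotient map modulo $\mathcal N$.

Define $F$ by $F\pi=\pi F_r$, and put $B=\pi B_r$ and $C=\bar C\Pi$. Then $(F,B,C)$ is a minimal realization of $G_{cl}(s-\epsilon)$. By (3), $\Pi B=\bar B_1$ and
$$\Pi F\pi=\bar A\Pi\pi+\bar B_2(U_r-K_0\Pi_r).$$
Multiplying by a right inverse of $\pi$ gives (9) for some $U$.

By Lemmas 2 and 4, there are $Z_1,Z_2$ as in (8). Put $Y_i=\Pi Z_i\Pi^T$. Since $\ker Y_i=\ker Z_i\Pi^T$, there is $K_i$ with $K_iY_i=UZ_i\Pi^T$. Then $\Phi_i=\Pi FZ_i\Pi^T$, and (10) follows from (8) and (9).

(b) Put $R=-(\Phi_1+\Phi_2^T)\ge0$. If $v_i\in\ker Y_i$, then $\Phi_iv_i=0$, so $v_2^TRv_1=0$. The subspaces $R^{1/2}\ker Y_1$ and $R^{1/2}\ker Y_2$ are therefore orthogonal. Let $P_0$ be the orthogonal projector onto the second, and set
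$$R_1=R^{1/2}P_0R^{1/2},\qquad R_2=R-R_1,\qquad J=\Phi_2+R_2.$$
Then $R_i\ge0$ and $R_i$ vanishes on $\ker Y_i$. Also, $J$ vanishes on $\ker Y_2$, and $J^T=-\Phi_1-R_1$ vanishes on $\ker Y_1$.

Factor $Y_i=\Pi_i\Pi_i^T$ with $\Pi_i$ of full column rank. By these kernel properties, $R_i=\Pi_i\hat R_i\Pi_i^T$ with $\hat R_i\ge0$, and $J=\Pi_1\hat J\Pi_2^T$ for some $\hat J$. Define
$$F=\begin{bmatrix}-\hat R_1&\hat J\\-\hat J^T&-\hat R_2\end{bmatrix},\quad \Pi=\begin{bmatrix}\Pi_1&\Pi_2\end{bmatrix},\quad U=\begin{bmatrix}K_1\Pi_1&K_2\Pi_2\end{bmatrix},$$
and put $C=\bar C\Pi=[\,\bar C\Pi_1\ \ 0\,]$ and $B=-FC^T$.

The two block columns of $\Pi F$, multiplied on the right by $\Pi_1^T$ and $\Pi_2^T$ respectively, equal $-R_1-J^T=\Phi_1$ and $J-R_2=\Phi_2$. Cancelling $\Pi_i^T$ gives $\Pi F=\bar A\Pi+\bar B_2U$. Moreover, $\Pi B=-\Phi_1\bar C^T=\bar B_1$. Thus (9) holds and $B$ has full column rank.

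We have $F+F^T\le0$. With $\Sigma=\operatorname{diag}(I,-I)$, we also have $\Sigma F\Sigma=F^T$ and $C\Sigma=C$, so $H(s)=C(sI-F)^{-1}B$ is symmetric. Lemma 5 gives a controller with all closed-loop poles in $\operatorname{Re}s\le-\epsilon$ and
$$G_{cl}(s-t)=H(s+\epsilon-t).$$
By Lemma 3, this function is SNI for each $t<\epsilon$. The controller order is $\dim\ker\Pi=\dim(\operatorname{im}Y_1\cap\operatorname{im}Y_2)$. By (10), $\bar C$ has rank $m$ and $\operatorname{rank}Y_2\le\bar n-m$, which gives the bound.

Now let $m=1$, and put $Y=Y_1+Y_2$ and $\Phi=\Phi_1+\Phi_2$. Since $\ker Y=\ker Y_1\cap\ker Y_2$, there is $K$ with $KY=K_1Y_1+K_2Y_2$. Then
$$Y\ge0,\quad \Phi=(\bar A+\bar B_2K)Y,\quad \Phi+\Phi^T\le0,\quad \Phi\bar C^T=-\bar B_1. \tag{14}$$
We show that (14) and stabilizability suffice for a static controller.

If $Yv=0$, then $\Phi v=0$ and $v^T(\Phi+\Phi^T)v=0$, so $\Phi^Tv=0$ as well. Writing $Y=\Pi\Pi^T$ with $\Pi$ of full column rank, we therefore have $\Phi=\Pi F\Pi^T$ with $F+F^T\le0$. Then (9) holds with $U=K\Pi$ and $B=-F\Pi^T\bar C^T$. A scalar transfer function is symmetric, so Lemmas 3 and 5 apply as before, now with $\ker\Pi=\{0\}$.

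The final assertion of the theorem follows from (a), (b) and the definition of $\epsilon^*$. ∎

*Proof of Theorem 2.* By (3) and (5), $(A+\epsilon I,B_2)$ is stabilizable exactly when $(\Lambda,L)$ is controllable.

*(i) implies (ii).* Take an $\epsilon$-SNI closed loop and put $H(s)=G_{cl}(s-\epsilon)$. Then $(\Lambda,L)$ is controllable. By Lemma 2, $H$ is symmetric, so (7) holds with $\rho(\omega)>0$.

In the shifted closed loop, the transfer function from $w$ to the first $k$ entries of $\eta$ is $(sI-\Lambda)^{-1}(LH(s)+E)$. It is analytic in $\operatorname{Re}s>0$. Its integral along a contour in that half plane enclosing the spectrum of $\Lambda$ is therefore zero. Substituting (7) and exchanging the absolutely convergent integrals gives
$$-E=\int_0^\infty V_\omega\,\rho(\omega)\,d\omega,\qquad V_\omega=(\Lambda^2+\omega^2I)^{-1}L.$$
Define
$$Q=\int_0^\infty V_\omega\rho V_\omega^T\,d\omega,\qquad P=\int_0^\infty\omega^2V_\omega\rho V_\omega^T\,d\omega.$$
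Both integrals converge, and $P+\Lambda^2Q=L\int_0^\infty\rho V_\omega^T\,d\omega=-LE^T$.

If $r^TQr=0$ or $r^TPr=0$, then $r^TV_\omega=0$ for all $\omega>0$. Hence $r^T\Lambda^{2i}L=0$ for all $i\ge0$. The anti-stable matrix $\Lambda$ is the principal square root of $\Lambda^2$, so it is a polynomial in $\Lambda^2$. Controllability now gives $r=0$. Thus $P,Q>0$.

*(ii) implies (i).* Suppose that $r\ne0$, $r^*\Lambda=\lambda r^*$ and $r^*L=0$. Then (11) gives $r^*Pr+\lambda^2r^*Qr=0$, which is impossible for $\operatorname{Re}\lambda>0$. So $(\Lambda,L)$ is controllable.

Choose $c>0$ with $P>c^{-1}EE^T$. Put $V=-\Lambda^{-1}(E+cL)$ and
$$Y_1=\begin{bmatrix}\Lambda^{-1}(P-c^{-1}EE^T)\Lambda^{-T}+c^{-1}VV^T&V\\V^T&cI\end{bmatrix}. \tag{15}$$
A Schur complement shows that $Y_1>0$. Using $\Lambda V+cL=-E$, we find
$$\begin{bmatrix}\Lambda&L\end{bmatrix}Y_1=\begin{bmatrix}(P+EL^T)\Lambda^{-T}&-E\end{bmatrix}. \tag{16}$$
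By the transpose of (11), the first block equals $-Q\Lambda^T$.

Put $Y_2=\operatorname{diag}(Q,0)$. By (5), a suitable $K_i$ makes the last block row of $\Phi_i$ equal to any given matrix that vanishes on $\ker Y_i$. We may therefore arrange that
$$\Phi_1=\begin{bmatrix}-Q\Lambda^T&-E\\0&-D\end{bmatrix},\qquad \Phi_2=\begin{bmatrix}\Lambda Q&0\\E^T&0\end{bmatrix}.$$
Then $\Phi_1+\Phi_2^T=\operatorname{diag}(0,-D)$, so $\mathcal C(\epsilon)$ holds.

It remains to show that (ii) persists when $\epsilon$ increases slightly. Put $\Gamma=\Lambda Q+Q\Lambda^T$ and $\Lambda_\delta=\Lambda+\delta I$. Define $Q_\delta$ by $\Lambda_\delta Q_\delta+Q_\delta\Lambda_\delta^T=\Gamma$. Then
$$\Lambda_\delta^2Q_\delta-Q_\delta(\Lambda_\delta^T)^2=\Lambda\Gamma-\Gamma\Lambda^T$$
does not depend on $\delta$. Hence $P_\delta=-LE^T-\Lambda_\delta^2Q_\delta$ is symmetric. By continuity, $P_\delta,Q_\delta>0$ for small $\delta>0$. Theorem 1(b) at $\epsilon+\delta$ now gives (i), with a controller of order at most $\bar n-m=k$. For $m=1$ or $k=0$ it gives a static controller.

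*The case $k=1$.* Here $\Lambda>0$ is a scalar, and (ii) says that $-LE^T>0$. Choose $\theta\in(0,1)$ so small that $y=\theta D^{-1}E^T$ and $h=L^T+\Lambda y$ satisfy $Eh<0$. The matrix
$$G_0=-\frac{E^TE}{Eh}+I-\frac{hh^T}{h^Th}$$
is positive definite and satisfies $G_0h=-E^T$. Put
$$N=\begin{bmatrix}y&I\end{bmatrix},\qquad \beta=Ey-y^TDy=\theta(1-\theta)ED^{-1}E^T>0.$$
Take $Y_1=N^TG_0N$ and $Y_2=\operatorname{diag}(\beta/\Lambda,0)$. Since $[\,\Lambda\ \ L\,]Y_1=-EN$, we may arrange that
$$\Phi_1=-\bar B_1N,\qquad \Phi_2=\begin{bmatrix}\beta&0\\E^T-Dy&0\end{bmatrix}.$$
Then $\Phi_1+\Phi_2^T=-N^TDN$, so (10) holds. Moreover, $\operatorname{im}Y_1\cap\operatorname{im}Y_2=\{0\}$. Using this solution at $\epsilon+\delta$ in Theorem 1(b) gives a static controller.

*Condition (iii).* If (ii) holds, then $X=P+\Lambda Q\Lambda^T>0$ solves (12).

Conversely, let $m=1$ and $X>0$. If $r^*\Lambda=\lambda r^*$ and $r^*L=0$, then (12) gives $r^*Xr=0$. So $(\Lambda,L)$ is controllable. Define $Y$ by (15), with $X$ in place of $P$ and $c$ large. By (16), there is $K$ with
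$$\Phi=(\bar A+\bar B_2K)Y=\begin{bmatrix}(X+EL^T)\Lambda^{-T}&-E\\E^T&-D\end{bmatrix}.$$
By (12), $\Phi+\Phi^T=\operatorname{diag}(0,-2D)$. Thus (14) holds, and the proof of Theorem 1(b) gives $\epsilon\le\epsilon^*$. Since $X>0$ persists for slightly larger $\epsilon$, the inequality is strict. ∎

*Proof of Theorem 3.* Both properties require $A_{cl}+\epsilon I$ to be Hurwitz, so assume this. Fix $t\in[0,\epsilon]$ and put $H(s)=G_{cl}(s-t)$. For $\operatorname{Re}s>0$, the point $s-t$ is an eigenvalue of the interconnection exactly when
$$M(s)=s^2I+\Omega-\Psi H(s)\Psi^T$$
is singular.

Suppose that the closed loop is $\epsilon$-NI. By Lemma 2, (7) holds with $\rho\ge0$. For nonreal $s$ and $q\ne0$,
$$\operatorname{Im}\big(q^*M(s)q\big)=\operatorname{Im}(s^2)\left(|q|^2+\int_0^\infty\frac{q^*\Psi\rho\Psi^Tq}{|s^2+\omega^2|^2}\,d\omega\right)\ne0.$$
For real $s>0$, (7) gives $0\le H(s)\le H(0)$. Hence $M(s)>0$ whenever $\|G_{cl}(-t)\|\,\|\Psi^T\Omega^{-1}\Psi\|<1$. Since $G_{cl}(-t)$ is bounded on $[0,\epsilon]$, one $\delta$ serves for all $t$.

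Conversely, suppose that $H$ is not NI. Then $\operatorname{Im}(v^*H(j\omega_0)v)>0$ for some $\omega_0>0$ and $v\in\mathbb C^m$. If $m=1$, take $v=1$. Otherwise, perturb $v$ so that $V=[\,\operatorname{Re}v\ \ \operatorname{Im}v\,]$ has a left inverse $V^+$. For small $\sigma>0$, put
$$s=\sigma+j\omega_0,\qquad \mu=\frac{2\sigma\omega_0|v|^2}{\operatorname{Im}(v^*H(s)v)}>0,\qquad y=\big(\mu H(s)-(s^2+\omega_0^2)I\big)v.$$
Then $\mu$ and $y$ are $O(\sigma)$, and $v^*y$ is real.

There is a real symmetric $\Xi=O(\sigma)$ with $\Xi v=y$. For $m=1$, take $\Xi=y$. Otherwise put $W=[\,\operatorname{Re}y\ \ \operatorname{Im}y\,]$. The matrix $V^TW$ is symmetric because $v^*y$ is real, so we can take
$$\Xi=WV^++(WV^+)^T-(V^+)^TV^TWV^+.$$
With $\Omega=\omega_0^2I+\Xi$ and $\Psi=\sqrt\mu\,I$, we get $M(s)v=0$. As $\sigma\to0$, the matrix $\Omega$ is positive definite and $\Delta(-t)=\mu\Omega^{-1}\to0$. So damping is not preserved.

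The last assertion follows from Theorem 1. ∎

We now compare $\epsilon^*$ with the bound of [1]. Let $\gamma$ be the distance from the imaginary axis to the zeros in $\operatorname{Re}s<0$, with $\gamma=\infty$ if there are none.

**Corollary 1.** Let Assumption 2 hold, with at most one zero in $\operatorname{Re}s\ge0$, counted with multiplicity. If there is such a zero, let $L$ and $E$ be the corresponding rows. If there is no such zero, or if $LE^T<0$, then every $\epsilon\in(0,\gamma)$ is achieved by a static controller. Otherwise $\epsilon^*=0$.

*Proof.* Every $\epsilon\in(0,\gamma)$ is regular and has $k\le1$. For $k=1$, equation (11) has a positive solution exactly when $LE^T<0$. ∎

Next let $m=1$ and let $(A,B_2)$ be controllable. For a simple zero $\lambda_i$, choose $r_i$ with $r_i^*A_0=\lambda_ir_i^*$ and $r_i^*L_0=1$, and put $g_i=-r_i^*E_0$. If the zeros in $\operatorname{Re}s>-\epsilon$ are simple, then (12) shows that $X$ is congruent to the Pick matrix
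$$\left[\frac{(\lambda_i+\epsilon)g_i+\overline{(\lambda_l+\epsilon)g_l}}{\lambda_i+\bar\lambda_l+2\epsilon}\right]_{i,l=1}^k. \tag{17}$$

**Corollary 2.** Let Assumption 2 hold with $m=1$ and $(A,B_2)$ controllable. Suppose that the only zero in $\operatorname{Re}s\ge0$ is a simple zero $\lambda_1$, that $g_1>0$, and that $\gamma<\infty$.

(a) Suppose that the only zero on $\operatorname{Re}s=-\gamma$ is a simple real zero $\lambda_2$. Then $\epsilon^*=\gamma$ if $g_2\le g_1$, and $\epsilon^*>\gamma$ otherwise. In the latter case put
$$\hat\epsilon=\gamma+\frac{\lambda_1+\gamma}{\sqrt{g_2/g_1}-1}.$$
If all other zeros lie in $\operatorname{Re}s<-\hat\epsilon$, then $\epsilon^*=\hat\epsilon$.

(b) Suppose that the only zeros on $\operatorname{Re}s=-\gamma$ are a simple nonreal pair $\lambda_2,\bar\lambda_2$. Then $\epsilon^*>\gamma$ if $\operatorname{Im}\lambda_2\operatorname{Im}g_2<0$, and $\epsilon^*=\gamma$ otherwise.

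*Proof.* Corollary 1 gives $\epsilon^*\ge\gamma$. Consider $\epsilon>\gamma$ such that no further zero lies in $\operatorname{Re}s\ge-\epsilon$.

In case (a), the leading entry of (17) is $g_1>0$, and the determinant has the sign of
$$(g_2-g_1)\big((\lambda_1+\epsilon)^2g_1-(\lambda_2+\epsilon)^2g_2\big).$$
This is positive exactly when $g_2>g_1$ and $\epsilon<\hat\epsilon$.

In case (b), the last two diagonal entries equal
$$\operatorname{Re}g_2-\frac{\operatorname{Im}\lambda_2\operatorname{Im}g_2}{\epsilon-\gamma}.$$
All other entries stay bounded as $\epsilon\downarrow\gamma$, and the leading entry is $g_1>0$. This settles the case $\operatorname{Im}g_2\ne0$. If $g_2$ is real, all four entries of the lower $2\times2$ block equal $g_2$, so (17) is not positive definite. ∎

**Corollary 3.** Under Assumption 2, $\epsilon^*=\infty$ if and only if $A_0$ is diagonalizable over $\mathbb R$ and $L_0E_0^T$ is symmetric negative definite. In particular, $\epsilon^*<\infty$ whenever $n>2m$.

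*Proof.* For large $\epsilon$ we have $\Lambda=A_0+\epsilon I$, $L=L_0$ and $E=E_0$. If the two conditions hold, choose a basis in which $A_0$ is diagonal. Then (11) is solved with $Q$ a small positive multiple of $I$.

Conversely, let $\epsilon^*=\infty$. For large $\epsilon$, the symmetric part of $\Lambda^2$ is at least $\frac12\epsilon^2I$. Taking traces in (11) gives $Q=O(\epsilon^{-2})$. Thus $-LE^T=P+\epsilon^2Q+O(\epsilon^{-1})$, and letting $\epsilon\to\infty$ shows that $LE^T$ is symmetric.

It follows that $\Lambda^2Q$ is symmetric, and hence so is $Q^{-1/2}\Lambda^2Q^{1/2}$. Its eigenvalues are real and are squares of numbers in $\operatorname{Re}s>0$, so they are positive. Hence $-LE^T=P+\Lambda^2Q>0$, and the principal square root $\Lambda$ is diagonalizable over $\mathbb R$. Finally, $L_0E_0^T$ has size $n-m$ and rank at most $m$. ∎

## V. Illustrative Examples

**Example 1.** The plant in [1] has
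$$A=\begin{bmatrix}-1&0&-1\\1&0&-1\\-1&2&1\end{bmatrix},\quad B_1=\begin{bmatrix}1\\1\\1\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\\1\end{bmatrix},\quad C_1=\begin{bmatrix}1&1&0\end{bmatrix}.$$
With $\eta=(x_1,\,x_2-x_3)$, we obtain
$$A_0=\begin{bmatrix}0&1\\6&2\end{bmatrix},\quad L_0=-\begin{bmatrix}1\\4\end{bmatrix},\quad E_0=\begin{bmatrix}1\\0\end{bmatrix}.$$
The zeros are $\lambda_{1,2}=1\pm\sqrt7$, and $g_i=(\lambda_i-2)/(\lambda_i+2)$. Since $g_2<0<g_1$, Corollary 2 gives $\epsilon^*=\gamma=\sqrt7-1$. The limit found numerically in [1] therefore bounds the uniform degree of stability for every controller (2).

Now change $B_1$ to $[\,0\ \ 1\ \ 0\,]^T$. The zeros are unchanged, but $g_i=1/(\lambda_i+2)$. Corollary 2 gives $\epsilon^*=2+\sqrt2\approx3.414$, more than twice $\gamma\approx1.646$.

If we also replace $A$ by $A+2I$, both zeros become unstable and $\gamma=\infty$, while (17) gives $\epsilon^*=\sqrt2$. So the range $\epsilon<\gamma$ does not extend to plants with two unstable zeros.

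**Example 2.** Take $m=2$ in (4), with
$$A_0=\operatorname{diag}(4,1),\quad L_0=D=I,\quad E_0=-\begin{bmatrix}1&0\\1&1\end{bmatrix}.$$
Put $a=4+\epsilon$ and $b=1+\epsilon$. Equation (11) reads
$$P_{11}+a^2Q_{11}=P_{22}+b^2Q_{22}=1,\qquad Q_{12}=\frac1{a^2-b^2},\qquad P_{12}=-b^2Q_{12}.$$
A positive definite solution exists exactly when $|P_{12}|+ab|Q_{12}|<1$. Necessity follows from the Cauchy–Schwarz inequality. For sufficiency, take $P_{11}=P_{22}$ between $|P_{12}|$ and $1-ab|Q_{12}|$.

The condition is $(1+\epsilon)/3<1$, so $\epsilon^*=2$. In contrast, the solution of (12) has unit diagonal and off-diagonal entry $b/(a+b)$, so it is positive definite for all $\epsilon$. The SISO test is therefore not sufficient when $m>1$.

**Example 3.** Dynamic controllers cannot be omitted from Theorem 1. Consider
$$\dot x_1=-2x_1+w_1,\quad \dot x_2=-3x_2+w_2,\quad \dot x_3=-4x_3+w_2,\quad \dot x_4=u+w_2,$$
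with $z=(x_1+x_2-x_3,\ x_4)$. Here $C_1B_1=I$, so Assumption 1 holds.

The $(1,2)$ entry of $G_{cl}$ is always $h(s)=1/((s+3)(s+4))$. Under a static law $u=\sum_ik_ix_i$, the $(2,1)$ entry is $k_1/((s+2)(s-k_4))$, which never equals $h$. By Lemma 2, no static controller achieves any $\epsilon>0$.

The controller $u=-2x_4+(s+2)^2h(s)x_1$ gives
$$G_{cl}(s)=\frac1{s+2}I+h(s)\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
For $\alpha=2-t>0$, the eigenvalues of $-\omega^{-1}\operatorname{Im}G_{cl}(j\omega-t)$ are
$$\frac1{\alpha^2+\omega^2}\pm\frac{2\alpha+3}{((\alpha+1)^2+\omega^2)((\alpha+2)^2+\omega^2)}>0.$$
This controller therefore achieves every $\epsilon<2$. The uncontrollable mode at $-2$ shows that $\epsilon^*=2$.

## VI. Conclusions

Under a rank condition on the disturbance input, the supremum of the uniform degree of stability in SNI state feedback can be found by bisection on a stabilizability test and an LMI problem. For plants satisfying Assumption 2, it is determined by the zero dynamics and their coupling to the disturbance and the output. The zero locations alone do not determine it. For a scalar disturbance, static gains reach every value below the supremum, whereas MIMO plants may need dynamic controllers. The least controller order in the MIMO case remains open.
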